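# The scaling law of multiscale bootstrap for dendrograms with many leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale bootstrap is studied for hierarchical clustering when the number $p$ of clustered objects grows and the data have little or no structure. For average and complete linkage in the normal model, almost every cluster $G$ of the dendrogram obeys the same scaling law: its normalized bootstrap $z$-value at scale $\sigma^2$ is asymptotic to $\sqrt{2(|G|-1)\log p}\,(1-\sqrt{1+\sigma^2})$. This law has a branch point at $\sigma^2=-1$, where $p$-values are evaluated. With the existing extrapolation models, the approximately unbiased $p$-value declares almost all clusters significant although almost all are false, and the selective $p$-value exceeds one for almost all of them. For pairs in pure noise, fitting the square-root law gives a selective $p$-value that is asymptotically uniform after an explicit transformation. We also show that the largest ordinary bootstrap probability in a dendrogram of pure noise converges to $1/2$, for every clustering method that joins mutual nearest neighbours.

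## 1. Introduction

Hierarchical clustering returns a fully resolved tree whether or not the data contain groups, so each cluster is usually given a measure of confidence. The most familiar is the bootstrap probability of Felsenstein (1985). Its bias was explained geometrically by Efron, Halloran and Holmes (1996) and Efron and Tibshirani (1998). Multiscale bootstrap (Shimodaira, 2004, 2008) corrects the bias by varying the resampling variance $\sigma^2$ and extrapolating to $\sigma^2=-1$, and is implemented in pvclust (Suzuki and Shimodaira, 2006). Terada and Shimodaira (2017), cited below as TS, added a selective $p$-value, which accounts for the fact that only the observed clusters are tested.

The theory of TS treats one region with a nearly flat boundary in a space of fixed dimension, and assumes that the selection probability does not tend to zero. A dendrogram of $p$ objects, however, selects $p-2$ clusters from about $2^p$ candidates, and $p=73$ in their main example. We ask what multiscale bootstrap reports for a dendrogram of noise as $p\to\infty$.

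Limit distributions of bootstrap support are known for small phylogenetic trees (Susko, 2008; Huang et al., 2021), and Zharkikh and Li (1995) studied the effect of the number of competing topologies. For large trees, the evidence we know of is empirical. Lemoine et al. (2018) documented the low support of deep branches when there are many taxa. Kimes et al. (2017) found pvclust conservative near the root in null simulations, whereas Bongiorno, Miccichè and Mantegna (2019) found that it validates more clusters as noise increases. The selective tests of Gao, Bien and Witten (2024) concern a different hypothesis, the equality of two cluster means.

Our answer has three parts.

1. We determine the scaling law of a typical cluster (Theorem 3.4). In particular, a noise cluster of size $g$ has ordinary bootstrap probability $p^{-(3-2\sqrt2)(g-1)+o(1)}$.
2. With the models of TS, the selective rejection probability tends to one for the approximately unbiased $p$-value and to zero for the selective $p$-value (Theorem 3.5). For pairs in pure noise, changing the model restores a nondegenerate selective $p$-value, whose limit law we find (Theorem 3.6).
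3. In pure noise the largest bootstrap probability is $\frac12+\{\log\log p+O_P(1)\}/(4\sqrt{2\pi\log p})$ (Theorem 4.2). The upper bound comes from an inequality for finite $p$, any clustering method and correlated similarities (Theorem 4.1).

The upper bounds use the inequalities of Nelson (1973) and Borell (1985). Summing them over rare outcomes is an idea from the study of noise stability. There the exponent $\kappa$ defined below is known for the index of the largest of many independent normal variables (de Klerk, Pasechnik and Warners, 2004; Khot et al., 2007; see also arXiv:2612.31389). We show that typical clusters attain the resulting bound conditionally on the data, although their regions are unions over many merge orders. The closest statistical bounds are those for stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013), which are compared with ours in Section 4.

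Section 2 describes the setting. Section 3 treats average and complete linkage, and Section 4 treats general methods. The longer proofs are in the Supplementary Material.

## 2. Bootstrapping a dendrogram

### 2.1 Problem setting

Following TS, we call the objects tissues and work in the normal model. The array $Y=(Y_{ij})_{i<j}$ of similarities and its bootstrap replicate satisfy
$$
Y\sim N(\mu,\Sigma),\qquad Y^*\mid Y\sim N(Y,\sigma^2\Sigma), \tag{1}
$$
with $\Sigma$ nonsingular. For example, let $Y_{ij}$ be $\sqrt n$ times the sample correlation of normal data on $n$ genes, with population correlations $\mu_{ij}/\sqrt n$. Then (1), with $\Sigma=I$, is the limit as $n\to\infty$ of resampling $n/\sigma^2$ genes.

A *clustering method* is a measurable map from arrays $y$ to families $\mathcal D(y)$ of sets $G$ with $2\le|G|\le p-1$, any two of which are nested or disjoint. Thus $|\mathcal D(y)|\le p-2$. We require the method to commute with relabelling of the tissues for almost every $y$. The selective region of $G$ is $S_G=\{y: G\in\mathcal D(y)\}$. We call $G$ *true* if $\mu$ is interior to $S_G$, and *false* otherwise.

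Average linkage starts from singletons and repeatedly merges the two blocks $A,B$ with the largest $\operatorname{sim}(A,B)$, the average of $y_{ij}$ over $i\in A$, $j\in B$. Complete linkage uses the minimum in place of the average. Ties have probability zero.

The bootstrap probability and the normalized bootstrap $z$-value are
$$
\alpha_{\sigma^2}(G)=P(Y^*\in S_G\mid Y),\qquad \psi_{\sigma^2}(G)=\sigma\,\Phi^{-1}(\alpha_{\sigma^2}(G)).
$$
The latter is $\psi_{\sigma^2}(H|Y)$ of TS for $H=S_G^c$. We write $\bar\Phi=1-\Phi$ and
$$
\rho=\frac1{\sqrt{1+\sigma^2}},\qquad \kappa=\frac{1-\rho}{1+\rho},\qquad \pi_G=P(Y^*\in S_G).
$$
Note that $\sum_G\pi_G\le p-2$.

### 2.2 The $p$-values under study

We follow the implementation that TS use for their lung data. Fix scales $0<\tau_1<\dots<\tau_J$ with $J\ge3$, and put $\alpha_j=\alpha_{\tau_j}(G)$. A curve $\varphi$ is fitted by maximizing
$$
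\sum_j\{\alpha_j\log\hat\alpha_j+(1-\alpha_j)\log(1-\hat\alpha_j)\},\qquad \hat\alpha_j=\Phi\bigl(\varphi(\tau_j)/\sqrt{\tau_j}\bigr). \tag{2}
$$
The nonconstant candidates for $\varphi(\sigma^2)$, called poly.2, poly.3 and sing.3, are
$$
\beta_0+\beta_1\sigma^2,\qquad \beta_0+\beta_1\sigma^2+\beta_2\sigma^4,\qquad \beta_0+\frac{\beta_1\sigma^2}{1+\beta_2(\sigma-1)},
$$
with $0\le\beta_2\le1$ in the last. Let $z$ and $t$ be the values at $\sigma^2=-1$ and $\sigma^2=0$ of the quadratic Taylor polynomial of $\varphi$ about $\sigma^2=1$. The approximately unbiased and selective $p$-values are
$$
p_{\rm AU}=\bar\Phi(z),\qquad p_{\rm SI}=\frac{\bar\Phi(z)}{\bar\Phi(z-t)}. \tag{3}
$$
Here $t$ estimates the distance from $Y$ to $S_G^c$. Values of $p_{\rm SI}$ above one are reported as one.

### 2.3 Preview of the theory

The square root can be seen heuristically for a pair in pure noise. To be selected, its similarity must beat of the order of $p$ competitors, so it is close to $\sqrt{2\log p}$. In a bootstrap replicate the competitors have total variance $1+\sigma^2$, and the threshold moves to $\sqrt{2(1+\sigma^2)\log p}$. The difference between the two is $\psi_{\sigma^2}$. We shall see that each of the $g-1$ merges in a typical cluster of size $g$ has the same cost.

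We use two known inequalities. Let $W,W'$ be jointly normal vectors, each standard, with $\operatorname{Cov}(W,W')=\rho I$.

* **Nelson (1973).** For $r>1$ and $r'=1+(r-1)/\rho^2$, we have $E[P(W'\in S\mid W)^{r'}]\le P(W'\in S)^{r'/r}$.
* **Borell (1985).** Among sets $R,S$ of given Gaussian measures, $P(W\in R,\,W'\in S)$ is maximized by half-spaces $\{w_1\ge c\}$ and $\{w_1\ge b\}$.

They apply to $W=\Sigma^{-1/2}(Y-\mu)$ and $W'=\rho\,\Sigma^{-1/2}(Y^*-\mu)$. Taking $r=1+\rho$ gives
$$
E\bigl[\alpha_{\sigma^2}(G)^{1+1/\rho}\bigr]\le\pi_G^{1/\rho}. \tag{4}
$$

## 3. Asymptotic theory for average and complete linkage

In this section the method is average or complete linkage, $p\to\infty$, and
$$
\Sigma=I,\qquad \|\mu\|_\infty=\max|\mu_{ij}|=o(\sqrt{\log p}). \tag{5}
$$
This includes pure noise, $\mu=0$, and local alternatives with bounded entries.

### 3.1 The shape of the dendrogram

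Put $a=\sqrt{2\log p}$. A *node* is any block that occurs in the algorithm, including the singletons and the root. The *height* of a merge is the similarity of the two merged blocks. Let $h(A)$ be the height at which the node $A$ joins its sibling, with $h=-\infty$ for the root. The first lemma says that few nodes of size $c$ survive much below height $a/c$.

**Lemma 3.1.** *Consider an array on at most $p$ tissues with independent normal entries of variance one and means in $[-\|\mu\|_\infty,\|\mu\|_\infty]$. Fix an integer $c\ge1$ and $x,\eta>0$. For large $p$, with probability at least $1-1/p$, at most $p^{c^2x^2+\eta}$ nodes $A$ of size $c$ have $h(A)<xa$.*

*Proof.* See Section A.2. ∎

Let $Y_G$ be the subarray with both indices in $G$, and put $Q(G)=\|Y_G\|_2^2/a^2$. Call a cluster $G\in\mathcal D(Y)$ of size $g$ *$\eta$-regular* if
$$
Q(G)\le g-1+\eta\quad\text{and}\quad h(A)\ge(1-\eta)a/|A|\ \text{ for every node }A\subsetneq G.
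$$
A random collection of sets is *negligible* if it has $o_P(p)$ members.

**Lemma 3.2.** *Fix $g\ge2$, $j\ge1$ and $\eta,\delta\in(0,1)$.*

*(a) The clusters of size $g$ that are not $\eta$-regular are negligible.*

*(b) Let $F_G$ be events such that $F_G$ is independent of $Y_G$ and $\sum_{|G|=g}P(F_G)=O(p^{g-\delta})$. The clusters $G$ of size $g$ for which $F_G$ occurs are negligible.*

*(c) The number of clusters of size $2^j$ is $2^{-j}p+o_P(p)$.*

*Proof.* See Section A.3. ∎

### 3.2 The scaling law of a typical cluster

The array $X=\rho Y^*$ has the same dendrogram as $Y^*$, and
$$
X\sim N(\rho\mu,I),\qquad X\mid Y\sim N(\rho Y,(1-\rho^2)I).
$$
The next lemma reduces a lower bound on the bootstrap probability to a problem of fixed dimension.

**Lemma 3.3.** *Fix $g\ge2$ and $\epsilon\in(0,1)$. There is $\delta>0$ with the following property for large $p$. For every set $G$ of size $g$ there is an event $\mathcal E_G$, determined by the entries of $X$ outside $X_G$, such that*

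*(a) $P(\mathcal E_G^c)\le p^{-\delta}$;*

*(b) if $\mathcal E_G$ occurs, and every non-root node $A$ in the dendrogram of $X_G$ alone is merged at height at least $(1+\epsilon)a/|A|$, then $G\in\mathcal D(X)$.*

*Proof.* See Section A.4. ∎

We can now prove the main result. Put $a_G=\sqrt{2(|G|-1)\log p}$.

**Theorem 3.4.** *Assume (5), and draw $\hat G$ uniformly from the $p-2$ clusters of $\mathcal D(Y)$. Then $P(\hat G\text{ is false})\to1$, and $P(|\hat G|=2^j)\to2^{-j}$ for each $j\ge1$. For every fixed $\sigma^2>0$,*
$$
\frac{\psi_{\sigma^2}(\hat G)}{a_{\hat G}}\longrightarrow 1-\sqrt{1+\sigma^2}\quad\text{in probability.} \tag{6}
$$

*Proof.* The law of $|\hat G|$ follows from Lemma 3.2(c). Its limit has total mass one, so it suffices to treat clusters of a fixed size $g$, discarding negligible collections. There are at most $p$ true sets, and they are not random. The true clusters are therefore negligible by Lemma 3.2(b).

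*Upper bound.* Fix $\epsilon\in(0,1/2)$. At most $p^{g-\epsilon}$ sets have $\pi_G>p^{-(g-1)+\epsilon}$, and Lemma 3.2(b) lets us discard them. Put $\nu=1/\rho-1=\kappa(1+1/\rho)$. By (4) and Markov's inequality, the expected number of remaining sets with $\alpha_{\sigma^2}(G)>p^{-\kappa(g-1-2\epsilon)}$ is at most
$$
p^{\nu(g-1-2\epsilon)}\sum\pi_G^{1+\nu}\le p^{1-\nu\epsilon}=o(p),
$$
where the sum is over the remaining sets.

*Lower bound.* The event $F_G=\{P(\mathcal E_G\mid Y)<1/2\}$ is independent of $Y_G$ and has probability at most $2p^{-\delta}$. By Lemma 3.2 we may assume that $F_G$ fails and that $G$ is $(\epsilon/3)$-regular. Since $G$ is a cluster, its subtree is the dendrogram of $Y_G$ alone.

On arrays indexed by $G$, consider the linear forms given by averaging over $A\times B$, for disjoint nonempty $A,B\subset G$. Remove the hyperplanes on which one form vanishes or two distinct forms agree. What remains is a finite union of open convex cones. On each cone the sequence of merges is constant, and each height is a fixed linear form of constant sign.

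Let $\mathcal K$ be the cone containing $Y_G$. All heights are positive on $\mathcal K$. Since $(1+2\epsilon)(1-\epsilon/3)\ge1+\epsilon$, every array
$$
(1+2\epsilon)Y_G+w,\qquad w\in\mathcal K,\quad\|w\|_2\le1,
$$
satisfies the height condition of Lemma 3.3(b). The volume of this set is bounded below by a positive constant depending only on $g$. Given $Y$, the subarray $X_G$ is independent of $\mathcal E_G$. Integrating its density over this set gives
$$
\alpha_{\sigma^2}(G)\ge c_{g,\rho}\exp\Bigl[-\frac{\{(1+2\epsilon-\rho)\|Y_G\|_2+1\}^2}{2(1-\rho^2)}\Bigr]
\ge p^{-(1+2\epsilon-\rho)^2(g-1+\epsilon)/(1-\rho^2)+o(1)}.
$$

Let $\epsilon\downarrow0$ in the two bounds. As $(1-\rho)^2/(1-\rho^2)=\kappa$, we obtain
$$
\alpha_{\sigma^2}(\hat G)=p^{-\kappa(|\hat G|-1)+o_P(1)}. \tag{7}
$$
Finally, $\Phi^{-1}(u)\sim-\sqrt{2\log(1/u)}$ as $u\downarrow0$, and $\sigma\sqrt\kappa=\sqrt{1+\sigma^2}-1$. This proves (6). ∎

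The limit curve takes the value $a_G$ at $\sigma^2=-1$ and the value $0$ at $\sigma^2=0$. When $\mu=0$ and $g=2^j$, Lemma 3.2(c) and symmetry give $P(Y\in S_G)\sim(p/g)/\binom pg$, whose upper normal quantile is asymptotic to $a_G$. So the denominator in (3), evaluated on the limit curve, still recovers the selection probability on the logarithmic scale. The fitted models, however, do not contain this curve.

### 3.3 The $p$-values from the existing models

**Theorem 3.5.** *Assume (5) and $\tau_2\le1/4$. There is $c>0$, depending only on the scales, such that with probability tending to one all three models give*
$$
z\ge c\,a_{\hat G},\qquad t\le-c\,a_{\hat G}
$$
*for the cluster $\hat G$. Hence $p_{\rm AU}(\hat G)\to0$ and $p_{\rm SI}(\hat G)\to\infty$ in probability, however the model is chosen. For poly.2 and poly.3 it suffices that $\tau_2\le3$.*

*Proof.* The two inequalities are proved in Section B.1. They give $p_{\rm SI}\ge e^{z|t|}\to\infty$. ∎

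For $\mu=0$, a fixed set $G$ of size $2^j$ and any level $\alpha\in(0,1)$, symmetry now gives
$$
P(p_{\rm AU}<\alpha\mid Y\in S_G)\to1,\qquad P(p_{\rm SI}<\alpha\mid Y\in S_G)\to0.
$$
The selection bias that motivated TS thus becomes total. Their correction errs on the safe side, but it does not attain the target $\alpha$.

The scales of TS have $\tau_1=1/9$ and $\tau_2\approx0.16$, so the theorem applies to them. For poly.2 the limits of $z/a_{\hat G}$ and $t/a_{\hat G}$ are then about $0.47$ and $-0.002$. The divergence of $p_{\rm SI}$ is accordingly much slower than the decay of $p_{\rm AU}$. Cluster 67 of TS shows the pattern of the theorem: its bootstrap probability is $0.034$, yet $1-p_{\rm AU}=0.95$, $t<0$ and $p_{\rm SI}>1$. This is only an illustration, since the lung data are not noise.

### 3.4 A selective $p$-value from the square-root model

Theorem 3.4 suggests the model $\varphi(\sigma^2)=\beta_0-\beta_1\sqrt{1+\sigma^2}$. Fit it exactly at two scales $\tau_1<\tau_2$, and take $z=\varphi(-1)$ and $t=\varphi(0)$. Formula (3) becomes
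$$
p_{\rm SQ}=\bar\Phi(\beta_0)/\bar\Phi(\beta_1).
$$
Its distribution depends on terms of order $1/\sqrt{\log p}$ in the scaling law. We find these for pairs, which make up half of the dendrogram. Define
$$
d(\sigma^2)=-\frac1\lambda\log\{\Gamma(1+\lambda)\Gamma(2-\lambda)\},\qquad\lambda=\frac1{1+\rho},
$$
and, with $s_j=\sqrt{1+\tau_j}$,
$$
\log K=\frac{s_1(s_2-1)\,d(\tau_1)-s_2(s_1-1)\,d(\tau_2)}{s_2-s_1}.
$$

**Theorem 3.6.** *Let $\mu=0$, $\Sigma=I$, $G=\{1,2\}$ and $b=\bar\Phi^{-1}(1/p)$. Conditionally on $Y\in S_G$, for each fixed $\sigma^2>0$,*
$$
\psi_{\sigma^2}(G)=Y_{12}-\sqrt{1+\sigma^2}\,\Bigl\{b+\frac{d(\sigma^2)}b\Bigr\}+o_P(1/b), \tag{8}
$$
*and $p_{\rm SQ}/(K+p_{\rm SQ})$ converges in distribution to the uniform law on $(0,1)$. Moreover $K>1$.*

*Proof.* See Section B.2. ∎

Thus $p_{\rm SQ}$ has limiting selective level $\alpha/(K+\alpha)<\alpha$, and its transform has limiting level exactly $\alpha$. The constant $K$ does not depend on $p$, and tends to $16/\pi^2$ as both scales tend to zero.

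## 4. Theory for general clustering methods

We now allow any clustering method and any $(\mu,\Sigma)$ in (1). A set $C$ of tissues is *exchangeable* if permuting it leaves $(\mu,\Sigma)$ unchanged. A set $G$ *splits* $C$ if $\emptyset\ne G\cap C\ne C$. Such a $G$ is false, because exchanging a member of $G\cap C$ with a member of $C\setminus G$ fixes $\mu$ and produces a set that cannot appear together with $G$.

**Theorem 4.1.** *Let $q\ge4$, $x_q=\sqrt2\,\bar\Phi^{-1}(1/(q-1))$ and $u>1/x_q$. The expected number of sets $G$ that split an exchangeable set of size at least $q$ and have $\alpha_1(G)\ge\Phi(u)$ is at most*
$$
e\,(p-2)(q-1)\,\bar\Phi(x_q)\,e^{-x_qu}. \tag{9}
$$

*Proof.* Let $G$ split $C$. Choose $k\in G$, outside $C$ if possible. The images of $G$ under permutations of $C$ that fix $k$ have equal size and all contain $k$. At most one of them belongs to $\mathcal D(Y^*)$, and they are equally likely. Their number is $\binom{|C|}{|G\cap C|}$ if $k\notin C$, and $\binom{|C|-1}{|G|-1}$ otherwise. Hence $\pi_G\le1/(q-1)$.

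Put $x=\sqrt2\,\bar\Phi^{-1}(\pi_G)\ge x_q$ and write $P(\alpha_1(G)\ge\Phi(u))=\bar\Phi(c)$. We may assume that both probabilities are positive. For independent standard normal $V,Z$, Borell's inequality gives
$$
\Phi(u)\bar\Phi(c)\le P(\alpha_1(G)\ge\Phi(u),\,Y^*\in S_G)\le P(V\ge c,\,V+Z\ge x).
$$
Let $c'=\max(c,x)$. By monotonicity, the concavity of $\Phi$ on $[0,\infty)$, and $E(V\mid V\ge c')\le c'+1/c'$,
$$
\Phi(u)\le E\{\Phi(V-x)\mid V\ge c'\}\le\Phi(c'+1/x-x).
$$
Thus $c'\ge x+u-1/x>x$, so $c=c'$ and $\bar\Phi(c)\le e\,\bar\Phi(x)e^{-xu}$. The ratio $\bar\Phi(x)/\bar\Phi(x/\sqrt2)$ decreases for $x>0$, which gives $\bar\Phi(x)\le\pi_G(q-1)\bar\Phi(x_q)$. Summing over $G$ proves (9). ∎

Mills' ratio gives
$$
\bar\Phi(x_q)\asymp x_q/q^2,\qquad x_q^2=4\log q+O(\log\log q). \tag{10}
$$
So (9) tends to zero for every fixed $u>0$ when $\log(p/q)=o(\sqrt{\log p})$. Any fixed threshold above one half then excludes all such clusters simultaneously, whatever structure the other tissues have.

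For comparison, two complementary half-samples correspond in (1) to $Y^*$ and $2Y-Y^*$ with $\sigma^2=1$. The argument of Shah and Samworth (2013, Theorem 1) bounds the same expectation by $(p-2)/[(q-1)\{2\Phi(u)-1\}]$, which does not tend to zero. Their refinements require shape assumptions on the law of the selection frequencies.

The threshold one half is sharp. Say that a method *joins mutual nearest neighbours* if $\{i,j\}\in\mathcal D(y)$ whenever $y_{ij}$ exceeds every other entry involving $i$ or $j$. Average, complete and single linkage all do so.

**Theorem 4.2.** *Let $\mu=0$ and $\Sigma=I$, and let the method join mutual nearest neighbours. Then*
$$
\max_G\alpha_1(G)=\frac12+\frac{\log\log p+O_P(1)}{4\sqrt{2\pi\log p}}.
$$
*Moreover, $\max_G\alpha_{\sigma^2}(G)$ tends in probability to $1$ if $\sigma^2<1$, and to $0$ if $\sigma^2>1$. The maximum may be taken over all sets or over $\mathcal D(Y)$.*

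*Proof.* See Section C. ∎

## 5. Concluding remarks

All results concern model (1), in which the number of genes has already gone to infinity. We have not treated the nonparametric bootstrap with $n$ and $p$ growing together. Section 3 assumes $\Sigma=I$, which covers correlations but not Euclidean distances. Its limits are governed by $\log p$, and their accuracy at practical sizes remains to be examined numerically. It would also be useful to extend Theorem 3.6 to larger clusters.

We used exact bootstrap probabilities. With at least $p$ replicates per scale, (7) and Chebyshev's inequality show that the relative Monte Carlo error vanishes for a typical pair. Theorem 3.5 then still holds for that half of the dendrogram.

Theorem 4.1 cannot be extended to all false clusters. Take $\Sigma=I$, $\mu_{13}=0$, $\mu_{3j}=-1$ for $j\ge4$, $\mu_{12}=-p$, and all other means equal to $-p^2$. Under average linkage $\{1,3\}$ is true, so $\{1,2\}$ is false. In $Y^*$, with probability tending to one, tissue 3 first joins some $j\ge4$ and then 1 joins 2. Hence $\alpha_1(\{1,2\})\to1$ in probability.

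# Supplementary Material

## A. Proofs for the shape of the dendrogram

### A.1 Preliminary

For both linkages, $\operatorname{sim}(A,B)$ lies between the minimum and the average of the entries in $A\times B$, and
$$
\operatorname{sim}(A,B\cup B')\le\max\{\operatorname{sim}(A,B),\operatorname{sim}(A,B')\}.
$$
The heights of successive merges are therefore nonincreasing. Also, any two disjoint nodes satisfy
$$
\operatorname{sim}(A,B)\le\max\{h(A),h(B)\}. \tag{A.1}
$$
Indeed, suppose that $A$ is merged no later than $B$. Just before that merge, $B$ is a union of current blocks, each of which has similarity at most $h(A)$ to $A$.

Under (5), the chi-squared tail bound gives, for fixed $g$ and $x>0$ and uniformly over sets of size $g$,
$$
P(Q(G)\ge x)\le p^{-x+o(1)}. \tag{A.2}
$$

The merges inside a node partition its entries. So if a node is formed at height at least $xa>0$, the average of its entries is at least $xa$. If it has at least $k\ge2$ tissues, some $k$-subset $G'$ also has average at least $xa$. By the Cauchy–Schwarz inequality,
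$$
Q(G')\ge\tbinom k2x^2. \tag{A.3}
$$

### A.2 Proof of Lemma 3.1

Put $N=\lceil p^{c^2x^2+\eta}\rceil$. Distinct nodes of equal size are disjoint. If $N$ nodes of size $c$ have $h<xa$, all their pairwise similarities are below $xa$ by (A.1).

For $N$ fixed disjoint sets of size $c$, these similarities are independent. Each is at least $xa$ with probability at least
$$
\bar\Phi(xa+\|\mu\|_\infty)^{c^2}\ge p^{-c^2x^2-\eta/2}.
$$
A union bound shows that the event has probability at most
$$
p^{cN}\exp\bigl\{-\tbinom N2p^{-c^2x^2-\eta/2}\bigr\}\le\exp\{N(c\log p-p^{\eta/2}/4)\}\le1/p
$$
for large $p$. ∎

### A.3 Proof of Lemma 3.2

(a) By (A.2), the expected number of $g$-sets with $Q>g-1+\eta$ is at most $p^{1-\eta+o(1)}$. For each $c<g$, Lemma 3.1 shows that the nodes of size $c$ with $h<(1-\eta)a/c$ are negligible. Each such node lies in at most one cluster of size $g$.

(b) Let $G$ be $\eta$-regular, and write its $g-1$ merges as $(A,B)$ with $|A|\le|B|$. The entries in $A\times B$ have average at least $(1-\eta)a/|A|$. Therefore
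$$
Q(G)\ge(1-\eta)^2\sum_{(A,B)}\frac{|B|}{|A|}\ge(1-\eta)^2(g-1). \tag{A.4}
$$
Taking $\eta$ small in (a), we may restrict attention to sets with $Q(G)\ge g-1-\delta/2$. By independence and (A.2), the expected number of these for which $F_G$ occurs is at most $p^{1-\delta/2+o(1)}$.

(c) If some merge in $G$ has $|A|<|B|$, the sum in (A.4) is at least $g-1+1/g$. For small $\eta$ this contradicts $Q(G)\le g-1+\eta$. Hence, for each fixed size, the clusters whose two children have unequal sizes are negligible.

Fix $c$ and put $k=8c^2+2$, so that $\binom k2/(4c^2)>k$. By (A.2) and (A.3), with probability tending to one no node of size at least $k$ is formed at height at least $a/(2c)$. By Lemma 3.1, all but negligibly many nodes of size $c$ have $h\ge a/(2c)$. Their parents then have size less than $k$. Hence all but negligibly many nodes of size $c$ have a sibling of size $c$.

If $n_c$ counts the nodes of size $c$, we have shown $n_{2c}\ge n_c/2-o_P(p)$. Since $n_1=p$ and $n_{2c}\le p/(2c)$, induction proves (c). ∎

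### A.4 Proof of Lemma 3.3

Run the algorithm on $X_{G^c}$ alone, and write $h'$ for its heights. Let $\mathcal E_G$ be the event that
$$
\operatorname{sim}(A,C)<\max\{(1+\epsilon)a/|A|,\ h'(C)\} \tag{A.5}
$$
for every nonempty $A\subsetneq G$ and every node $C$ of this run.

(b) In the run on all tissues, consider the first merge joining a block $A\subset G$ to a block $C\subset G^c$. Until then, the merges on each side follow the two separate runs, so $A$ and $C$ are nodes of those runs. Suppose that $A\ne G$. The next merge inside $G$ is available, and by monotonicity its height is at least $(1+\epsilon)a/|A|$. If $C\ne G^c$, the next merge inside $G^c$ is available and has height at least $h'(C)$. The algorithm preferred $(A,C)$ to both, which contradicts (A.5). Thus $A=G$.

(a) Fix $A$, put $k=|A|$, and condition on $X_{G^c}$. For a node $C$ of size $c$ and fixed $x>0$,
$$
P(\operatorname{sim}(A,C)\ge xa\mid X_{G^c})\le p^{-kc(x-o(1))^2}, \tag{A.6}
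$$
where the $o(1)$ is $\|\mu\|_\infty/a$. There are at most $2p$ nodes. Those with $c\ge k$ thus contribute at most $p^{1-(1+\epsilon)^2+o(1)}$ to the probability that (A.5) fails.

Now fix $c<k$ and put $x_C=\max\{1/k,h'(C)/a\}$. Define a finite grid by $x_0=1/k$ and $x_{l+1}^2=x_l^2\{1+1/(2k)\}$, stopping at the first point that is at least 2. By Lemma 3.1, outside an event of probability $O(1/p)$, for every $l$ at most $p^{c^2x_{l+1}^2+1/(4k^2)}$ nodes of size $c$ have $x_C\in[x_l,x_{l+1})$. Moreover,
$$
c^2x_{l+1}^2-kcx_l^2=cx_l^2\Bigl(c+\frac c{2k}-k\Bigr)\le-\frac1{2k^2}.
$$
By (A.6), each grid interval contributes at most $p^{-1/(4k^2)+o(1)}$. The nodes with $x_C\ge2$ contribute at most $p^{-3+o(1)}$. Summing over the boundedly many $A$, $c$ and $l$ proves (a) with $\delta=\min\{\epsilon,1/(5g^2)\}$. ∎

## B. Proofs for the $p$-values

### B.1 Proof of Theorem 3.5

Put $f(\tau)=1-\sqrt{1+\tau}$, so that $f''>0>f'''$. By Theorem 3.4 it suffices to treat deterministic sequences with $a_G\to\infty$ and $\psi_{\tau_j}/a_G\to f(\tau_j)$ for every $j$. Since $\kappa$ increases strictly with the scale, $\alpha_2=o(\alpha_1)$, and $a_G^2\alpha_j=o(\alpha_2)$ for $j\ge3$.

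*The first two scales are fitted.* Maximizing (2) minimizes the sum of the Kullback–Leibler divergences between the Bernoulli laws with parameters $\alpha_j$ and $\hat\alpha_j$. The line through $(\tau_1,\psi_{\tau_1})$ and $(\tau_2,\psi_{\tau_2})$ belongs to all three models. For $j\ge3$ its value is $O(a_G)$, and by strict convexity it is eventually below $\psi_{\tau_j}$. Its divergence at $\tau_j$ is therefore at most $\alpha_j\log(1/\hat\alpha_j)=O(a_G^2\alpha_j)$.

It follows that the best fit has total divergence $o(\alpha_2)$. Each divergence is at least $(\sqrt{\alpha_j}-\sqrt{\hat\alpha_j})^2$. Hence $\hat\alpha_j/\alpha_j\to1$ for $j=1,2$, and
$$
\varphi(\tau_j)/a_G\to f(\tau_j),\qquad j=1,2. \tag{B.1}
$$

*Model poly.2.* By (B.1), $\varphi/a_G$ converges to the secant $\ell$ of $f$ through $\tau_1,\tau_2$. Strict convexity gives $\ell(0)<f(0)=0$. With $\rho_j=(1+\tau_j)^{-1/2}$ we have $\ell(-1)=1-1/(\rho_1+\rho_2)$, which is positive when $\tau_2\le3$.

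*Model poly.3.* Write
$$
\varphi(\tau)/a_G=\ell(\tau)+o(1)+\gamma(\tau-\tau_1)(\tau-\tau_2),
$$
where the $o(1)$ is linear in $\tau$. The residuals at $j\ge3$ cannot all be positive or all be negative, since a change in $\gamma$ would then increase (2). Up to $o(1)$, therefore, $\gamma$ lies in the range of the divided differences $f[\tau_1,\tau_2,\tau_j]$, $j\ge3$.

These divided differences are positive, so $\liminf z/a_G\ge\ell(-1)>0$. They are strictly smaller than $f[0,\tau_1,\tau_2]$, so
$$
\limsup t/a_G<\ell(0)+f[0,\tau_1,\tau_2]\tau_1\tau_2=f(0)=0.
$$

*Model sing.3.* Put $\beta=\beta_2$, $D=1-\beta+\beta\sigma$ and $w=\sigma^2/D$. At $\sigma^2=1$, the first two derivatives of $w$ in $\sigma^2$ are $1-\beta/2$ and $-\beta(3-2\beta)/4$. Thus $z=\beta_0+\beta_1u_-$ and $t=\beta_0+\beta_1u_0$, where
$$
u_-=\beta^2-\beta/2-1\le-1/2,\qquad u_0=\beta(1+2\beta)/8.
$$
Let $F=-f$, and let subscripts denote values at $\tau_1,\tau_2$. By (B.1), uniformly in $\beta\in[0,1]$ and bounded $u$,
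$$
\frac{\beta_0+\beta_1u}{a_G}=\frac{F_1F_2}{w_2-w_1}\Bigl(\frac{w_1-u}{F_1}-\frac{w_2-u}{F_2}\Bigr)+o(1). \tag{B.2}
$$
We have $\sigma\partial_\sigma F=(1+\rho)F$ and $\sigma\partial_\sigma w=(2-\beta\sigma/D)w$. So the derivative of $(w-u)/F$ in $\sigma$ has the sign of
$$
\Delta(u)=w(1-\rho-\beta\sigma/D)+(1+\rho)u.
$$

Let $0<\sigma\le1/2$. Then $w\le\sigma\le1/2$, so $\Delta(u_-)<0$. Also $D/\sigma\ge2-\beta$, and $(1+2\beta)(2-\beta)^2\ge3$ on $[0,1]$. Hence
$$
\frac{w\beta\sigma}D=\frac{\beta\sigma^3}{D^2}\le\frac\beta{2(2-\beta)^2}\le\frac{\beta(1+2\beta)}6\le(1+\rho)u_0,
$$
and $\Delta(u_0)>0$. The main term in (B.2) is therefore positive at $u_-$ and negative at $u_0$. By compactness it is bounded away from zero uniformly in $\beta$. ∎

### B.2 Proof of Theorem 3.6

*Step 1: a threshold for the pair.* Let $X$ have independent standard normal entries. Run the algorithm with $X_{12}$ replaced by $-\infty$, and let $M$ be the height of the first merge that involves tissue 1 or 2. Then $M$ does not depend on $X_{12}$. By monotonicity of the heights, $X\in S_G$ if and only if $X_{12}>M$.

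Put $T=p\bar\Phi(M)$. Tissue 1 lies in at most one pair, so symmetry gives
$$
ET=p\,P(X\in S_G)\le p/(p-1). \tag{B.3}
$$

*Step 2: the law of the threshold.* Let $X'$ be a second such array, with the pairs $(X_{ij},X'_{ij})$ independent and bivariate normal with correlation $\rho^2$. Let $T'$ be its value of $T$. We claim that, for $v>0$,
$$
P(T>v)\to(1+v)^{-2},\qquad P(T>v,\,T'>v)\to(1+v)^{-4}. \tag{B.4}
$$
Put $h=\bar\Phi^{-1}(v/p)\sim a$. Outside the event $X_{12}\ge h$, which has probability $v/p$, we have $T>v$ exactly when 1 and 2 are both singletons after all merges of $X$ of height at least $h$.

We compare the algorithm with greedy matching. This scans the entries above $h$ in decreasing order and matches two tissues whenever both are free. With probability tending to one, no 4-set and at most $\sqrt p$ triples have average at least $h$, by (A.2). In view of (A.3), the set of singletons then evolves as the free set of greedy matching, with at most $\sqrt p$ additional deletions.

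Scanning an entry cannot enlarge the symmetric difference of the two free sets. If only one process accepts the entry, at least one endpoint leaves the difference and at most one enters. So the difference has at most $\sqrt p$ elements. By symmetry it contains 1 or 2 with probability $o(1)$.

It remains to treat greedy matching, whose limit is classical (Dyer, Frieze and Pittel, 1993). Regard the entries above $h$ as edges with labels $p\bar\Phi(X_{ij})\in[0,v]$. Whether a tissue ends free depends only on the edges reached from it by paths with decreasing labels. The expected number of such paths of length $k$ is at most $v^k/k!$. Up to an arbitrarily small probability, a neighbourhood of fixed radius therefore decides the matter.

These neighbourhoods converge to the tree in which the edges from each vertex to its children form a unit-rate Poisson process on $[0,v]$. Since $P(X_{ij}\ge h,\,X'_{ij}\ge h)=o(1/p)$, the neighbourhoods of 1 and 2 in the two arrays converge jointly to four independent trees. Let $\theta(v)$ be the probability that the root is free at time $v$. The root is free exactly when no edge of label $s\le v$ leads to a child that is free at time $s$ in its own subtree. Poisson thinning gives $\theta(v)=\exp\{-\int_0^v\theta(s)\,ds\}$. Thus $\theta(v)=1/(1+v)$, and (B.4) follows.

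*Step 3: conditioning.* Now let $T$ be computed from $Y$, and let $M^*,T^*$ be computed from $\rho Y^*$. Two conditionally independent copies of $\rho Y^*$ have correlation $\rho^2$. By (B.4) and (B.3),
$$
P(T^*>v\mid Y)\to(1+v)^{-2}\ \text{ in probability},\qquad E(T^*\mid Y)=O_P(1). \tag{B.5}
$$
These quantities do not involve $Y_{12}$.

Let $T_\infty$ have survival function $(1+v)^{-2}$, so that $ET_\infty=1$. Fatou's lemma and (B.3) give $ET\to1$, and hence $T$ is uniformly integrable. Given $Y\in S_G$, the entries other than $Y_{12}$ have density $T/ET$ relative to their original law. So (B.5) remains true under this conditioning, which we impose from now on.

The variable $U=p\bar\Phi(Y_{12})$ has conditional density $P(T>v)/ET$, which tends to $(1+v)^{-2}$. Thus $U/(1+U)$ is asymptotically uniform, and $Y_{12}=b+O_P(1/b)$.

*Step 4: the expansion.* Put $\omega=\sqrt{1-\rho^2}$ and $u=(b-\rho Y_{12})/\omega$, so that $u/b\to\lambda\omega$ in probability. By Step 1,
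$$
\alpha_{\sigma^2}(G)=\bar\Phi(u)\,E(\Lambda\mid Y),\qquad\Lambda=\frac{\bar\Phi((M^*-\rho Y_{12})/\omega)}{\bar\Phi(u)}.
$$
For $T^*$ in a compact subset of $(0,\infty)$, Mills' ratio gives $M^*=b-\{\log T^*+o(1)\}/b$. Hence $\Lambda=(T^*)^\lambda+o_P(1)$ uniformly on that subset.

To dominate $\Lambda$, use the normal hazard rate $m=\Phi'/\bar\Phi$, which satisfies $x_+\le m(x)\le x_++1$. If $|Y_{12}-b|\le1$ and $0\le x\le b$, then
$$
\omega^{-1}m((x-\rho Y_{12})/\omega)\le\lambda x+C\le\lambda m(x)+C,
$$
with $C$ depending only on $\rho$. For $0\le M^*\le b$, integrate over $[M^*,b]$ and use $\log T^*=\int_{M^*}^bm\ge b(b-M^*)/2$. This gives $\Lambda\le(T^*)^{\lambda+2C/b}$. For $M^*<0$, $\Lambda$ is at most twice its value at $M^*=0$. For $M^*>b$ it is at most one.

Hence $\Lambda\le2(1+T^*)^{\lambda'}$ for a fixed $\lambda'<1$ and large $p$. Together with (B.5), this yields
$$
E(\Lambda\mid Y)\to ET_\infty^\lambda=\Gamma(1+\lambda)\Gamma(2-\lambda)=e^{-\lambda d(\sigma^2)}
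$$
in probability. Therefore $\bar\Phi^{-1}(\alpha_{\sigma^2}(G))=u+\lambda d(\sigma^2)/u+o_P(1/b)$. Multiplying by $-\sigma=-\omega/\rho$ proves (8).

*Step 5: the $p$-value.* Let the line $s\mapsto k_1s-k_0$ pass through the two points $(s_j,s_jd(\tau_j))$. Then $k_1-k_0=\log K$. By (8),
$$
\beta_0=Y_{12}+k_0/b+o_P(1/b),\qquad\beta_1=b+k_1/b+o_P(1/b).
$$
So $p_{\rm SQ}=KU\{1+o_P(1)\}$, and Step 3 gives the uniform limit.

Finally, $d=-\log(ET_\infty^\lambda)^{1/\lambda}$, where $\lambda<1$ increases with the scale. By Lyapunov's inequality, $d$ is positive and decreasing. Since $s/(s-1)$ is also positive and decreasing, $\log K>0$. ∎

## C. Proof of Theorem 4.2

*Upper bound.* Put $u_p(s)=(\log x_p+s)/x_p$. Every candidate cluster splits the exchangeable set of all tissues. By (9) and (10), for $s\ge1$ and large $p$,
$$
P\bigl(\max_G\alpha_1(G)\ge\Phi(u_p(s))\bigr)\le Ce^{-s}.
$$

*Lower bound.* Let $G_0$ be the pair with the largest entry of $Y$. It belongs to $\mathcal D(Y)$. For fixed $s$ and large $p$, (10) gives $\binom p2\bar\Phi(x_p+u_p(-s))\ge ce^s$, with $c>0$ independent of $s$. Thus $Y_{G_0}\ge x_p+u_p(-s)$ with probability at least $1-\exp(-ce^s)$.

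For a pair $G$, let $L_G$ be the largest of the $2(p-2)$ entries of $Y^*$ with exactly one index in $G$. Put $R_G=E\{(L_G-x_p)_+\mid Y\}$. Since mutual nearest neighbours are joined and $\Phi$ is 1-Lipschitz,
$$
\alpha_1(G)\ge E\{\Phi(Y_G-L_G)\mid Y\}\ge\Phi(Y_G-x_p)-R_G. \tag{C.1}
$$
The entries of $Y^*$ are $N(0,2)$, and $E(V-b)_+\le\bar\Phi(b)/b$ for standard normal $V$ and $b>0$. Hence $ER_G\le4/x_p$.

As functions of the entries of $Y$ other than $Y_G$, the variable $R_G$ is increasing and the conditional probability of $G_0=G$ is decreasing. Harris's inequality for independent variables gives
$$
E(R_G1\{G_0=G\})\le ER_G\,P(G_0=G).
$$
Summing over pairs gives $R_{G_0}=O_P(1/x_p)$.

Combining the two bounds, and using $\Phi(u)=\frac12+u/\sqrt{2\pi}+O(|u|^3)$, we obtain
$$
\max_G\alpha_1(G)=\frac12+\frac{\log x_p+O_P(1)}{\sqrt{2\pi}\,x_p}.
$$
By (10) this is the stated expansion.

*Other scales.* For $\sigma^2<1$, repeat the argument for (C.1) with $x_p$ replaced by $x'=x_p\sqrt{(1+\sigma^2)/2}$. Since $Y_{G_0}/x_p\to1$ in probability,
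$$
\alpha_{\sigma^2}(G_0)\ge\Phi((Y_{G_0}-x')/\sigma)-o_P(1)\to1.
$$
For $\sigma^2>1$, choose $r$ in Nelson's inequality so large that $r'/r>2$. Since $\pi_G\le1/(p-1)$ for every $G$,
$$
E\sum_G\alpha_{\sigma^2}(G)^{r'}\le(p-2)(p-1)^{1-r'/r}\to0.\qquad∎
$$
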